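\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\trace}{\operatorname{trace}}
\begin{document}

\title{A Short Convergence Proof for the Two-Phase Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A short, self-contained proof is given that the two-phase quasi-Newton scheme of Chakraborty and Panda converges globally and superlinearly. It works with the traces of the Hessian approximation and its inverse, and needs no determinant, logarithm or convergence theorem for BFGS. One of the original assumptions is removed, and a linear rate is obtained for arbitrary Wolfe steps.
\end{abstract}

\section{Introduction}
The convergence of the BFGS method is usually established by following the trace and the determinant of the Hessian approximation. This technique is due to Powell \cite{powell}, and Byrd and Nocedal \cite{byrd} condensed it into the function $\psi(B)=\trace B-\ln\det B$. Recent developments along this line can be found in \cite{ding}, \cite{jin}, \cite{rodomanov}. The problem under study is
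\begin{equation*}
(P)\qquad \min_{x\in\mathbb{R}^n} f(x),
\end{equation*}
with $f$ twice continuously differentiable. Motivated by a two-phase Newton iteration for nonlinear equations \cite{babajee}, Chakraborty and Panda \cite{cp} introduced a scheme for $(P)$ which takes a trial step, averages the current matrix with its BFGS update, and then recomputes the direction at the same point. Their main result (Theorems 2 and 3 of \cite{cp}) is its global and superlinear convergence. Their argument, the only one known to us, uses a rank-two determinant formula, two estimates of $\psi$, the superlinear convergence theorem for BFGS \cite[Theorem 6.6]{nocedal} and a criterion of Dennis--Mor\'e type \cite{dennis}.

In this paper, we prove the result without these tools. Three quantities in the trace recursions for $B_k$ and $B_k^{-1}$ are shown to be bounded on average, which gives global convergence at a linear rate. One inequality for $\trace B+\trace B^{-1}$ then gives the superlinear rate. Summing the trace recursion and counting good iterations are ideas from \cite{powell}, \cite{byrd}. To our knowledge, the use of $\trace B+\trace B^{-1}$ goes back to Ritter \cite{ritter}. The one ingredient that we have not seen elsewhere is the weighted trace in Theorem \ref{average}.

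Section \ref{scheme} recalls the scheme and Section \ref{convergence} contains the proofs. The comparison with \cite{cp} is made in Section \ref{discussion}.

\section{The two-phase quasi-Newton scheme}\label{scheme}
Fix $\lambda\in(0,1)$ and put $\mu=1-\lambda$. Denote $f_k=f(x_k)$, $f_{\bar k}=f(x_{\bar k})$, $G=\nabla^2f$ and $H_k=B_k^{-1}$. Starting from $x_0$ and a symmetric positive definite $B_0$, the first phase computes
\begin{equation*}
p_{\bar k}=-H_k\nabla f_k,\quad x_{\bar k}=x_k+\alpha_{\bar k}p_{\bar k},\quad s_k=x_{\bar k}-x_k,\quad y_k=\nabla f_{\bar k}-\nabla f_k.
\end{equation*}
With $\rho_k=1/y_k^Ts_k$, the BFGS update of $B_k$ and its inverse are \cite[Section 6.1]{nocedal}
\begin{equation}\label{bfgs}
\begin{aligned}
B_{\bar k}&=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\rho_ky_ky_k^T,\\
H_{\bar k}&=(I-\rho_ks_ky_k^T)H_k(I-\rho_ky_ks_k^T)+\rho_ks_ks_k^T.
\end{aligned}
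\end{equation}
They are positive definite when $y_k^Ts_k>0$, and $B_{\bar k}s_k=y_k$. The second phase computes
\begin{equation}\label{sch}
B_{k+1}=\lambda B_k+\mu B_{\bar k},\quad p_k=-H_{k+1}\nabla f_k,\quad x_{k+1}=x_k+\alpha_kp_k.
\end{equation}
The following assumptions are in force throughout.
\begin{enumerate}
\item The level set $\mathcal{L}=\{x: f(x)\le f_0\}$ is convex, and $mI\preceq G(x)\preceq MI$ on $\mathcal{L}$ for some $0<m\le M$.
\item For fixed $0<c_1<c_2<1$, both pairs $(\alpha,p)=(\alpha_{\bar k},p_{\bar k})$ and $(\alpha_k,p_k)$ satisfy $\alpha>0$ and the Wolfe conditions
\begin{equation}\label{wolfe}
f(x_k+\alpha p)\le f_k+c_1\alpha\nabla f_k^Tp,\qquad \nabla f(x_k+\alpha p)^Tp\ge c_2\nabla f_k^Tp.
\end{equation}
\end{enumerate}
These are the first and third assumptions of \cite[Theorem 2]{cp}. (The Hessian bounds are written there for $G(x_k)$, but are used on all of $\mathcal{L}$.) The remaining assumption of that theorem is not needed.

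By Taylor's theorem $\mathcal{L}$ is compact, so $(P)$ has a solution $x^*$, and with $f^*=f(x^*)$,
\begin{equation}\label{sc}
\frac m2\|x-x^*\|^2\le f(x)-f^*\le\frac1{2m}\|\nabla f(x)\|^2\qquad(x\in\mathcal{L}).
\end{equation}
If $\nabla f_k=0$ the scheme stops at $x^*$, so we suppose that this never happens. By induction, $B_k$ is positive definite, $x_k$ and $x_{\bar k}$ lie in $\mathcal{L}$, and
\begin{equation}\label{secant}
y_k=\bar G_ks_k,\qquad \bar G_k=\int_0^1G(x_k+\tau s_k)\,d\tau,\qquad mI\preceq\bar G_k\preceq MI.
\end{equation}

\section{Convergence of the scheme}\label{convergence}
Denote $u_k=s_k/(s_k^TB_ks_k)^{1/2}$, $v_k=B_ku_k$ and $\gamma_k=(\nabla f_k^TH_k\nabla f_k)^{1/2}$. Then
\begin{equation}\label{uv}
u_k^Tv_k=1,\qquad p_{\bar k}=\gamma_ku_k,\qquad -\nabla f_k=\gamma_kv_k,\qquad p_k=\gamma_kH_{k+1}v_k,
\end{equation}
and the update reads
\begin{equation}\label{Brec}
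B_{k+1}=B_k-\mu v_kv_k^T+\mu\rho_ky_ky_k^T.
\end{equation}
Multiplying out shows that $B_k-\mu v_kv_k^T$ is the inverse of the positive definite matrix $H_k+\frac\mu\lambda u_ku_k^T$. Inversion reverses the order of such matrices, so
\begin{equation}\label{Hrec}
H_{k+1}=H_k+\frac\mu\lambda u_ku_k^T-Z_k\qquad\mbox{for some } Z_k\succeq0.
\end{equation}

\begin{theorem}\label{average}
There is a constant $C$ such that, for all $k\ge1$,
\begin{equation*}
\trace H_k+\sum_{j<k}\big(\|u_j\|^2+\|v_j\|^2+\trace Z_j\big)\le Ck.
\end{equation*}
\end{theorem}
\begin{proof}
Take traces in (\ref{Brec}) and (\ref{Hrec}) and sum. Since $\rho_j\|y_j\|^2\le M$ by (\ref{secant}),
\begin{align*}
\mu\sum_{j<k}\|v_j\|^2&\le\trace B_0+Mk,\\
\trace H_k+\sum_{j<k}\trace Z_j&=\trace H_0+\frac\mu\lambda\sum_{j<k}\|u_j\|^2.
\end{align*}
Hence it is enough to prove $\sum_{j<k}\|u_j\|^2=O(k)$.

Fix $k$ and write $u=u_k$, $y=y_k$. Let $h_1\le\dots\le h_n$ and $h_1^+\le\dots\le h_n^+$ be the eigenvalues of $H_k$ and $H_{k+1}$, and put
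\begin{equation*}
h_0=0,\qquad \delta=\frac m{2M},\qquad A=\frac8{\delta^2}\max\Big\{\frac1\lambda,\frac1{\mu m}\Big\}.
\end{equation*}
Since $h_n=h_nu^TB_ku\ge\|u\|^2$, there is a least index $l$ with $h_l>\delta^2\|u\|^2$. We claim that
\begin{equation}\label{shift}
h_i^+\le A(1+h_{i-1})\quad(i\le l),\qquad h_i^+\le h_i+\|u\|^2/\lambda\quad(i>l).
\end{equation}
The second bound follows from (\ref{Hrec}) and the min--max principle. For the first, let $a$ lie in the span of the first $i-1$ eigenvectors of $H_k$, let $b$ be a multiple of $y$, and put $z=a+b$. The Cauchy--Schwarz inequality and (\ref{secant}) give, respectively,
\begin{equation*}
|u^Ta|\le(u^TB_ku)^{1/2}(a^TH_ka)^{1/2}\le\delta\|u\|\|a\|,\qquad |u^Tb|\ge2\delta\|u\|\|b\|.
\end{equation*}
So $\|z\|\ge2\delta\|b\|-\delta\|a\|$. Together with $\|a\|\le\|b\|+\|z\|$ and $\delta\le\frac12$, this yields $\|a\|,\|b\|\le2\|z\|/\delta$. In particular, the vectors $z$ form a subspace of dimension $i$. From (\ref{sch}), $H_{k+1}\preceq H_k/\lambda$ and $H_{k+1}\preceq H_{\bar k}/\mu$. Also $y^TH_{\bar k}y=y^Ts_k\le\|y\|^2/m$. Therefore
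\begin{align*}
z^TH_{k+1}z&\le2a^TH_{k+1}a+2b^TH_{k+1}b\\
&\le\frac{2h_{i-1}}\lambda\|a\|^2+\frac2{\mu m}\|b\|^2\le A(1+h_{i-1})\|z\|^2,
\end{align*}
and the min--max principle proves (\ref{shift}).

Now consider the weighted trace $W_k=\sum_{i=1}^nA^{-i}h_i>0$. Multiply (\ref{shift}) by $A^{-i}$ and add over $i$. Every term of $W_k$ except $A^{-l}h_l$ appears on the right, so
\begin{equation*}
W_{k+1}\le W_k-A^{-l}h_l+2+\frac{2A^{-l-1}}\lambda\|u\|^2\le W_k+2-\frac34\delta^2A^{-n}\|u_k\|^2.
\end{equation*}
Summing over $k$ completes the proof. \qed
\end{proof}

\begin{remark}\label{unit}
In \cite[Section 2]{cp} the step lengths are taken to be one for large $k$. Under that convention only the first paragraph of the proof is needed. Indeed, $0\ge f_{\bar k}-f_k\ge-s_k^TB_ks_k/\alpha_{\bar k}+\frac m2\|s_k\|^2$ gives $\|u_k\|^2\le2/(m\alpha_{\bar k})$. The weighted trace serves only to cover arbitrary Wolfe steps.
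\end{remark}

\subsection{Convergence analysis}
\begin{theorem}\label{global}
Under Assumptions 1 and 2, the sequence $\{x_k\}$ converges to $x^*$. More precisely, $\|x_k-x^*\|+\|x_{\bar k}-x^*\|=O(r^k)$ for some $r\in(0,1)$.
\end{theorem}
\begin{proof}
Let $\theta_j$ be the angle between $p_j$ and $-\nabla f_j$. By (\ref{uv}), it is the angle between $H_{j+1}v_j$ and $v_j$. From (\ref{Hrec}), $H_{j+1}v_j=u_j/\lambda-Z_jv_j$. From $B_{\bar j}u_j=\bar G_ju_j$ we get $u_j^TB_{j+1}u_j\le1+M\|u_j\|^2$, and by the Cauchy--Schwarz inequality $(u_j^TB_{j+1}u_j)(v_j^TH_{j+1}v_j)\ge(u_j^Tv_j)^2=1$. Hence
\begin{equation*}
\frac1{\cos\theta_j}=\frac{\|v_j\|\|H_{j+1}v_j\|}{v_j^TH_{j+1}v_j}\le\big(1+M\|u_j\|^2\big)\|v_j\|\Big(\frac{\|u_j\|}\lambda+\|v_j\|\trace Z_j\Big).
\end{equation*}
By Theorem \ref{average}, at least half of the indices $j<k$ satisfy $\|u_j\|^2+\|v_j\|^2+\trace Z_j\le2C$. For these indices $\cos\theta_j\ge\sigma$, where $\sigma>0$ is independent of $j$ and $k$.

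The second inequality in (\ref{wolfe}) gives
\begin{equation*}
(1-c_2)|\nabla f_j^Tp_j|\le(\nabla f_{j+1}-\nabla f_j)^Tp_j\le M\alpha_j\|p_j\|^2.
\end{equation*}
Inserting this bound on $\alpha_j$ in the first inequality and using (\ref{sc}), we obtain the usual estimate
\begin{equation*}
f_j-f_{j+1}\ge\frac{c_1(1-c_2)}M\cos^2\theta_j\,\|\nabla f_j\|^2\ge c\cos^2\theta_j\,(f_j-f^*),
\end{equation*}
where $c=2c_1(1-c_2)m/M\in(0,1)$. Thus $f_{\bar k}-f^*\le f_k-f^*\le(1-c\sigma^2)^{k/2}(f_0-f^*)$, and (\ref{sc}) gives the result. \qed
\end{proof}

\begin{theorem}\label{super}
Suppose in addition that $G$ is Lipschitz continuous at $x^*$. Then
\begin{equation}\label{newton}
\|x_k+p-x^*\|=o(\|x_k-x^*\|)\qquad\mbox{for } p=p_{\bar k}\mbox{ and for } p=p_k.
\end{equation}
In particular, if $\alpha_k=1$ for all large $k$, as in \cite{cp}, then $x_k\to x^*$ superlinearly.
\end{theorem}
\begin{proof}
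Denote $G_*=G(x^*)$. The change of variables $x\mapsto G_*^{1/2}(x-x^*)$, with $B_k\mapsto G_*^{-1/2}B_kG_*^{-1/2}$, preserves the scheme, the conclusion, and the assumptions (with new $m$ and $M$). So we may take $x^*=0$ and $G_*=I$. Then $\epsilon_k=\|\bar G_k-I\|=O(r^k)$ by Theorem \ref{global}.

Let $e=s_k/\|s_k\|$. By (\ref{secant}), each of $\rho_ky_ky_k^T$, $\rho_ks_ky_k^T$ and $\rho_ks_ks_k^T$ equals $ee^T+O(\epsilon_k)$. Since $\|H_k\|\le Ck$ by Theorem \ref{average}, the formulas (\ref{bfgs}) become, for $k\ge1$,
\begin{align*}
B_{\bar k}&=B_k-v_kv_k^T+ee^T+O(\epsilon_k),\\
H_{\bar k}&=(I-ee^T)H_k(I-ee^T)+ee^T+O(k\epsilon_k).
\end{align*}
Define $\Phi(B)=\trace B+\trace B^{-1}$. Using $e^TH_ke\ge1/e^TB_ke=\|u_k\|^2$ and $u_k^Tv_k=1$, we get
\begin{align*}
\Phi(B_{\bar k})&=\Phi(B_k)+2-\|v_k\|^2-e^TH_ke+O(k\epsilon_k)\\
&\le\Phi(B_k)-\|u_k-v_k\|^2+O(k\epsilon_k).
\end{align*}
The function $\Phi$ is convex on positive definite matrices, because $z^TB^{-1}z=\max_w(2z^Tw-w^TBw)$. So (\ref{sch}) gives
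\begin{equation}\label{potential}
0<\Phi(B_{k+1})\le\Phi(B_k)-\mu\|u_k-v_k\|^2+O(kr^k).
\end{equation}
Since $\sum kr^k<\infty$, the matrices $H_k$ are bounded and $u_k-v_k\to0$. Now $\nabla f_k=x_k+o(\|x_k\|)$, so $\gamma_k=O(\|x_k\|)$, and by (\ref{uv}),
\begin{equation*}
p_{\bar k}=-\nabla f_k+\gamma_k(u_k-v_k)=-x_k+o(\|x_k\|).
\end{equation*}
Finally, subtracting $B_{k+1}p_{\bar k}=-\lambda\nabla f_k+\mu\bar G_kp_{\bar k}$ from $B_{k+1}p_k=-\nabla f_k$ gives
\begin{equation}\label{difference}
p_k-p_{\bar k}=-\mu H_{k+1}\big(\nabla f_k+\bar G_kp_{\bar k}\big).
\end{equation}
The right side is $o(\|x_k\|)$, since $\bar G_k\to I$. This proves (\ref{newton}). \qed
\end{proof}

\subsection{Unit steps in the algorithm}
The unit steps in Theorem \ref{super} occur automatically if $c_1<\frac12$ and each line search tries $\alpha=1$ first. The argument is the standard one for quasi-Newton methods (compare \cite[Theorem 3.6]{nocedal}). In the variables of the last proof, let $p$ be $p_{\bar k}$ or $p_k$. By (\ref{newton}) and Taylor's theorem at $0$,
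\begin{equation*}
\frac{f(x_k+p)-f_k}{\|x_k\|^2}\to-\frac12,\qquad\frac{\nabla f_k^Tp}{\|x_k\|^2}\to-1,\qquad\frac{\nabla f(x_k+p)^Tp}{\|x_k\|^2}\to0.
\end{equation*}
Hence $\alpha=1$ satisfies (\ref{wolfe}) in both phases for all large $k$.

\section{An example and discussions}\label{discussion}
The analysis in \cite{cp} estimates the decrease of $f$ at the trial point $x_{\bar k}$. It then passes to $x_{k+1}$ by asserting that the additional assumption
\begin{equation}\label{extra}
(p_k-p_{\bar k})^T\nabla f_{\bar k}<0
\end{equation}
implies $f_{k+1}\le f_{\bar k}$. This implication fails, even for unit steps. When $\alpha_{\bar k}=1$, identity (\ref{difference}) reads $p_k-p_{\bar k}=-\mu H_{k+1}\nabla f_{\bar k}$, so (\ref{extra}) holds whenever $\nabla f_{\bar k}\ne0$. Take
\begin{equation*}
f(x)=\tfrac12\|x\|^2,\qquad\lambda=\tfrac12,\qquad B_0=\operatorname{diag}(1,\tfrac18),\qquad x_0=(1,t)^T,
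\end{equation*}
with unit steps and $t\ne0$. Then $x_{\bar0}=(0,-7t)^T$. As $t\to0$ we have $B_1\to B_0$, so $x_1=(I-\frac12H_1)x_{\bar0}=(0,21t)^T+o(t)$. For $c_1<\frac12$ and small $t$, both steps satisfy (\ref{wolfe}) and (\ref{extra}) holds, yet $f_1/f_{\bar0}\to9$. For this reason Theorem \ref{global} works with the direction $p_k$ that is actually taken.

For the superlinear rate, \cite{cp} appeals to \cite[Theorem 6.6]{nocedal}. That theorem concerns the unaveraged BFGS update and assumes $\sum\|x_k-x^*\|<\infty$, which is not verified in \cite{cp}. Here the linear rate is part of Theorem \ref{global}, and convexity accounts for the averaging. The auxiliary criterion \cite[Theorem 1]{cp} is neither used nor reproved, since (\ref{difference}) takes its place.

The constant $C$ obtained from the weighted trace grows exponentially with $n$. Theorem \ref{global} should therefore be read as a qualitative statement and not as a practical complexity bound.

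\section{Conclusion}
Global and superlinear convergence of the two-phase quasi-Newton scheme have been derived from the average bound of Theorem \ref{average} and the inequality (\ref{potential}). The proof covers every $\lambda\in(0,1)$ and every positive definite $B_0$, and does not need assumption (\ref{extra}). It also shows that arbitrary Wolfe steps give a linear rate, and that unit steps are eventually accepted when $c_1<\frac12$ and the Hessian is Lipschitz continuous at the solution.

\end{document}
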